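# Optimal Simultaneous Inference for the Stream Function and Velocity Potential in Tangent Vector Field Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for the two Helmholtz potentials of a tangent vector field observed with noise at $n$ random points of a closed surface. For a $\beta$-Hölder field, design density $p$ and error covariance $\Sigma$, the minimax half-width at $x$ is

$$\sqrt{\frac{\operatorname{tr}\Sigma(x)}{4\pi n\,p(x)}}\left\{\frac{\log n}{\beta+1}-\frac34\log\log n+O(1)\right\}.$$

The rate is thus parametric up to a logarithm for every $\beta>0$, and the optimal critical value is determined up to a bounded term. A linear estimator with multiplier calibration attains this width under sub-Gaussian errors, without knowledge of $p$ or $\Sigma$. The matching lower bound, for Gaussian errors, applies to bands of any shape and holds outside a set of arbitrarily small area. The estimation error is log-correlated, and its studentized maximum has no Gumbel limit. One bandwidth, depending only on $n$, gives asymptotically exact coverage and the optimal rate for all $\beta$. For a field generated by a stream function, the band encloses all trajectories for all time.

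## 1. Introduction

Large-scale winds and currents are commonly read from two scalar maps. On a closed oriented surface $\mathcal M$, a tangent field has the Helmholtz–Hodge decomposition

$$V=\nabla\varphi+\nabla^\perp\psi+H.\tag{1.1}$$

Here $\perp$ is rotation through a right angle, $\varphi$ and $\psi$ have mean zero, and $H$ lies in a finite-dimensional space that is trivial on the sphere. The velocity potential $\varphi$ describes sources and sinks. The stream function $\psi$ describes circulation: its differences are the fluxes of the rotational part, and when $V=\nabla^\perp\psi$ the trajectories follow its contours. Recovering a surface or an optical wavefront from measured slopes is a problem of the same kind.

We work in the model of Chang, Jiang and Hu (2026). The data are $n$ independent and identically distributed pairs with

$$X_i\in\mathcal M,\qquad Y_i=V(X_i)+\eta_i\in T_{X_i}\mathcal M,\qquad \mathbb E(\eta_i\mid X_i)=0.\tag{1.2}$$

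The design density $p$ and the conditional error covariance $\Sigma$ are unknown. We seek a band that covers $\varphi$, or $\psi$, at all points simultaneously, and we ask how narrow such a band can be. Put

$$s(x)^2=\frac{\operatorname{tr}\Sigma(x)}{4\pi p(x)},\qquad c_n=\frac{\log n}{\beta+1}-\frac34\log\log n.\tag{1.3}$$

Over a Hölder ball of any order $\beta>0$, the answer is the half-width $n^{-1/2}s(x)\{c_n+O(1)\}$.

The closest work is that of Chang, Jiang and Hu (2026), who construct a tube for $V$ itself by undersmoothing and a Gumbel law. On a surface, the best uniform rate for $V$ is $(\log n/n)^{\beta/(2\beta+2)}$ (Stone, 1982). For one trajectory over a finite time, Koltchinskii, Sakhanenko and Cai (2007) prove a functional central limit theorem. Chang, Hu and Mostajeran (2026) give tubes for such a trajectory on a manifold. On surfaces their rate is $n^{-2/5}$ under (1.2), and $n^{-1/2}$ when new observations can be placed near the curve. Fan, Paul, Lee and Matsuo (2018) use the potentials to build parametric covariance models. We know of no earlier simultaneous band for the potentials in model (1.2).

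Classical bands rest on Gumbel limits, both in direct problems (Bickel and Rosenblatt, 1973) and in inverse problems (Bissantz, Dümbgen, Holzmann and Munk, 2007). In scalar regression, Korostelev (1993) and Donoho (1994) found the leading constant of the minimax sup-norm risk. Honest bands for a function cannot in general adapt to its smoothness (Low, 1997). For gradient data in two dimensions, logarithmic growth of the reconstruction variance is familiar in optics (Fried, 1977; Hudgin, 1977). It reflects the fact that the potential of a vector white noise is a Gaussian free field (see Sheffield, 2007). The $\log\log$ correction for maxima of such fields goes back to Bramson (1978) and Bramson and Zeitouni (2012). We use the general estimates of Ding, Roy and Zeitouni (2017).

There are two obstacles between these results and (1.3). First, the error is correlated at every scale from the bandwidth to the diameter of $\mathcal M$, so exceedances cannot be counted over nearly independent cells. The effects of a rough field and an unknown design must also be kept to order $n^{-1/2}$. Second, the lower bound has to be accurate to a bounded term. A Gaussian prior fits inside a Hölder ball only after shrinkage by a factor $\sqrt{\log n}$. That costs a multiple of $\log\log n$, which is the size of the second term of $c_n$.

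For the upper bound we integrate the responses against a smoothed Green kernel, using stratified weights. For the lower bound we use a bounded prior and couple the estimation error with a Gaussian field that is independent of the data. The coupling is inexact, but we show that its error is bounded at the near-maxima of that field. A log-concavity argument shows that such near-maxima occur in every set of positive area.

Section 2 defines the estimator and lists the assumptions. Section 3 gives its bias, covariance and linear expansion. Section 4 presents the band and its optimality. All proofs follow in the supplementary material.

## 2. Methodology

The surface $\mathcal M$ is known, smooth, compact, connected and oriented, and has no boundary. Geodesic distance is $\rho$, and $\Delta=\operatorname{div}\nabla$. Integrals over $\mathcal M$ are taken with respect to the area $\operatorname{Vol}$. Derivatives $\partial^a$ and Hölder norms refer to a fixed finite atlas. Write

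$$\ell=\log n,\qquad L=\log(1/h),\qquad m(N)=2\log N-\tfrac34\log\log N.$$

Let $G$ be the Green function, so that $-\Delta_yG(x,y)=\delta_x-1/\operatorname{Vol}(\mathcal M)$ and $\int G(x,\cdot)=0$. The potential in (1.1) is

$$\varphi(x)=\varphi_V(x)=\int\langle\nabla_yG(x,y),V(y)\rangle\,\mathrm d\operatorname{Vol}(y).$$

The stream function of $V$ is the potential of $-V^\perp$, and rotating the responses does not change $\operatorname{tr}\Sigma$. Each result for $\varphi$ therefore holds for $\psi$ after $Y_i$ is replaced by $-Y_i^\perp$.

For a radial kernel $K$ and a bandwidth $h$, define

$$k_x(y)=\nabla_y\int_{T_x\mathcal M}K(u)\,G\{\exp_x(hu),y\}\,\mathrm du\ \in T_y\mathcal M.$$

Put $b=n^{-1/2}\ell^3$. Partition $\mathcal M$ into the Voronoi cells of a maximal $b/2$-separated set. Each cell has diameter at most $b$ and area of order $b^2$. Let $\omega_i$ be the area of the cell containing $X_i$, divided by the number of observations in that cell. The estimator is

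$$\widehat\varphi(x)=\sum_{i=1}^n\omega_i\,\xi_i(x),\qquad \xi_i(x)=\langle k_x(X_i),Y_i\rangle.\tag{2.1}$$

Let $\bar\xi_i(x)$ be the average of the scores $\xi_j(x)$ over the cell containing $X_i$. The covariance and scale estimates are

$$v_i(x)=\sqrt n\,\omega_i\{\xi_i(x)-\bar\xi_i(x)\},\qquad \widehat\Gamma(x,x')=\sum_{i=1}^nv_i(x)v_i(x'),\qquad \widehat s(x)^2=\frac{\widehat\Gamma(x,x)}L.\tag{2.2}$$

No pilot fit or sample split is needed.

**Assumption 2.1.** For fixed $\beta,R>0$, the field lies in $\mathcal V_\beta=\{V:\|V\|_{C^\beta}\le R\}$. The density $p$ is Lipschitz and bounded away from zero.

**Assumption 2.2.** The covariance $\Sigma$ is Lipschitz and uniformly positive definite. For all $x$ and $u\in T_x\mathcal M$, $\mathbb E(e^{\langle u,\eta\rangle}\mid X=x)\le e^{C_\eta|u|^2}$.

**Assumption 2.3.** The kernel $K$ is smooth, radial and supported in the unit disc. It has integral one, and its moments of orders $1,\dots,\lfloor\beta\rfloor+1$ vanish.

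**Assumption 2.4.** The bandwidth is deterministic, $h\ge n^{-1/2}\ell^5$, and $\delta_n:=\sqrt n\,h^{\beta+1}\le1$.

The quantity $\delta_n$ measures the bias on the scale of the critical value. When $\beta<1$, the moment condition follows from radial symmetry.

Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n$ or $h$. In Sections 3, 4.1 and 4.2, all constants and remainders are uniform over the laws satisfying Assumptions 2.1–2.2 with given bounds. In particular, the coverage statements are honest.

## 3. Estimation theory

The kernel $k_x$ has a singularity of order $1/\rho$, cut off at distance $h$.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.3 hold, and write $\rho=\rho(x,y)$. For all multi-indices $a,a'$,*

$$|\partial_x^a\partial_y^{a'}k_x(y)|\lesssim(\rho+h)^{-1-|a|-|a'|}.\tag{3.1}$$

*For a fixed small $r_0>0$ and $2h\le\rho\le r_0$,*

$$k_x(y)=-\frac{\nabla_y\rho}{2\pi\rho}+O(1+h\rho^{-2}).\tag{3.2}$$

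*Moreover, $\sup_x\left|\int\langle k_x,V\rangle-\varphi(x)\right|\lesssim h^{\beta+1}$.*

The leading noise term and its covariance are

$$U(x)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\langle k_x(X_i),\eta_i\rangle}{p(X_i)},\qquad \Gamma(x,x')=\int\frac{\langle k_x,\Sigma k_{x'}\rangle}p.$$

On a surface the integral of $\rho^{-2}$ diverges only logarithmically. This is the source of the nearly parametric rate.

**Lemma 3.2.** *Under Assumptions 2.1–2.3, uniformly in $x,x'$,*

$$\Gamma(x,x')=s(x)s(x')\log\frac1{\rho(x,x')\vee h}+O(1).\tag{3.3}$$

*If $|a|+|a'|\ge1$, then $h^{|a|+|a'|}|\partial_x^a\partial_{x'}^{a'}\Gamma(x,x')|\lesssim1$.*

**Proposition 3.1.** *Under Assumptions 2.1–2.4,*

$$\sup_x\left|\sqrt n\{\widehat\varphi(x)-\varphi(x)\}-U(x)\right|\le C\delta_n+o_{\mathbb P}(1),\qquad \sup_{x,x'}|\widehat\Gamma-\Gamma|(x,x')=O_{\mathbb P}(\ell^{-3/2}).$$

Stratification removes the design fluctuation of the signal, so $V$ does not enter the leading covariance.

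## 4. Simultaneous inference

### 4.1 The Gaussian reference field and its maximum

Let $Z$ be the smooth centered Gaussian field with covariance $\Gamma$. Put $s_h(x)^2=\Gamma(x,x)/L$ and

$$T_h^Z=\sup_x\frac{|Z(x)|}{s_h(x)}.$$

By (3.3), $s_h/s=1+O(1/L)$.

**Theorem 4.1 (Gaussian maximum).** *Under Assumptions 2.1–2.3, $T_h^Z-m(1/h)$ is tight as $h\downarrow0$. For every $\gamma\in(0,2)$ and $z\ge1$, once $h$ is small enough,*

$$cze^{-2z}\le\mathbb P\{T_h^Z>m(1/h)+z\}\le C_\gamma e^{-\gamma z},\tag{4.1}$$

*where $c,C_\gamma$ do not depend on $z$. For every $\varepsilon>0$,*

$$\sup_t\mathbb P(|T_h^Z-t|\le\varepsilon)\le C\varepsilon.\tag{4.2}$$

The tightness assertion can also be deduced from Acosta (2014). For $h^{-2}$ independent Gaussian variables of variance $L$, the coefficient $3/4$ in $m$ would be $1/4$.

### 4.2 A feasible confidence band

Let $e_1,\dots,e_n$ be independent standard normal multipliers. Let $\widehat c_{1-\alpha}$ be the $(1-\alpha)$-quantile, given the data, of

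$$T_n^*=\sup_x\frac{|\sum_ie_iv_i(x)|}{\widehat s(x)}.$$

The band is

$$\mathcal C_n(x)=\big[\widehat\varphi(x)-\widehat w(x),\ \widehat\varphi(x)+\widehat w(x)\big],\qquad \widehat w(x)=n^{-1/2}\,\widehat c_{1-\alpha}\,\widehat s(x).\tag{4.3}$$

If $\widehat s$ has a zero, which happens with vanishing probability, take $\mathcal C_n=\mathbb R$. Write $T_n=\sup_x\sqrt n\,|\widehat\varphi(x)-\varphi(x)|/\widehat s(x)$.

**Theorem 4.2 (Coverage and width).** *Let Assumptions 2.1–2.4 hold, and fix $\alpha\in(0,1)$.*

1. *$T_n=m(1/h)+O_{\mathbb P}(1)$. The same holds with $s$ in place of $\widehat s$.*
2. *$\left|\mathbb P\{\varphi(x)\in\mathcal C_n(x)\text{ for all }x\}-(1-\alpha)\right|\le C\delta_n+o(1)$.*
3. *With probability tending to one, $\sup_x\left|\sqrt n\,\widehat w(x)/s(x)-m(1/h)\right|\le C$.*
4. *If $\delta_n\to0$, there are no constants $a_n>0$ and $b_n$ for which $a_n(T_n-b_n)$ has a Gumbel limit.*

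Three bandwidth choices are of interest.

- If $\delta_n$ is a small constant, then $m(1/h)=c_n+O(1)$. A slightly higher nominal level gives coverage at least $1-\alpha$ for large $n$, with half-width $n^{-1/2}s(x)\{c_n+O(1)\}$.
- If $\delta_n\to0$, coverage is asymptotically exact. The critical value exceeds $c_n$ by $O(\log\delta_n^{-1})$, which can be made to diverge as slowly as desired.
- The choice $h=n^{-1/2}\ell^5$, with any smooth radial kernel of integral one on the unit disc, uses neither $\beta$ nor $R$. Applying the theorem with $\beta\wedge\frac12$ gives asymptotically exact coverage over every Hölder ball. The half-width is $\{1+o(1)\}n^{-1/2}s(x)\log n$.

### 4.3 The optimal width

By a band we now mean any jointly measurable random family of intervals indexed by $x$, with a measurable coverage event. It may be nonlinear or randomized, and it may use $p$, $\Sigma$, $\beta$ and $R$. Its half-width is denoted by $w(x)$.

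**Theorem 4.3 (Lower bound for all bands).** *Let $p>0$ and $\Sigma\succ0$ be smooth, let $\eta\mid X\sim N\{0,\Sigma(X)\}$, and let $\beta,R>0$. For every $\varepsilon\in(0,1)$ there are a constant $C$ and, for all large $n$, a prior $\Pi_n$ on $\mathcal V_\beta$ such that every band satisfies*

$$\int\mathbb P_V\Big[\text{the band covers }\varphi_V\ \text{ and }\ \operatorname{Vol}\big\{x:w(x)<n^{-1/2}s(x)(c_n-C)\big\}>\varepsilon\Big]\,\mathrm d\Pi_n(V)\le\varepsilon.\tag{4.4}$$

*If each $\Sigma(x)$ is a multiple of the identity, $\Pi_n$ is supported on gradient fields.*

Suppose that a band has coverage at least $1-\alpha$ on $\mathcal V_\beta$. By (4.4), for some $V$ and with probability at least $1-\alpha-\varepsilon$, its half-width is at least $n^{-1/2}s(x)(c_n-C)$ outside a set of area $\varepsilon$. In particular, widening a band in one region cannot make it substantially narrower in another.

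**Corollary 4.1 (Minimax critical value).** *In the setting of Theorem 4.3, let $c_n^*(\alpha)$ be the infimum of the numbers $c$ for which some estimator $\widetilde\varphi$ satisfies*

$$\inf_{V\in\mathcal V_\beta}\mathbb P_V\left\{\sup_x\frac{\sqrt n\,|\widetilde\varphi(x)-\varphi_V(x)|}{s(x)}\le c\right\}\ge1-\alpha.$$

*For every $\alpha\in(0,1)$,*

$$c_n^*(\alpha)=\frac{\log n}{\beta+1}-\frac34\log\log n+O(1).$$

Smoothness affects the constant but not the rate. The third band of Section 4.2 is therefore within a factor $\beta+1+o(1)$ of the optimum for every $\beta$. Honest rate-adaptive bands exist for the potentials, with no self-similarity condition.

### 4.4 Fields with a single potential

In some applications $V$ is known to be a gradient or a rotated gradient. On the sphere, the second condition means that $V$ is divergence-free. This knowledge reduces the optimal width only through anisotropy of the errors.

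**Corollary 4.2.** *Suppose that $V=\nabla\varphi$, and that the shape $\Sigma/\sqrt{\det\Sigma}$ is smooth and known. After a change of metric in the estimator, Theorem 4.2 holds with $s^2$ replaced by*

$$s_0(x)^2=\frac{\sqrt{\det\Sigma(x)}}{2\pi p(x)}\le s(x)^2.$$

*Theorem 4.3 and Corollary 4.1 hold with $s_0$ over the gradient fields in $\mathcal V_\beta$. The same statements hold for $\psi$ when $V=\nabla^\perp\psi$.*

Let $\widehat\psi\pm\widehat w$ be the band (4.3) for $\psi$, and define

$$\mathcal T_n(x)=\{y:|\widehat\psi(y)-\widehat\psi(x)|\le\widehat w(x)+\widehat w(y)\}.$$

**Corollary 4.3.** *Let $V=\nabla^\perp\psi$, let Assumptions 2.1–2.4 hold with $\delta_n\to0$, and fix $v_0>0$. With probability at least $1-\alpha-o(1)$, the following holds for all $x\in\mathcal M$. Every integral curve through $x$ stays in $\mathcal T_n(x)$ for all time. Every $y\in\mathcal T_n(x)$ with $|V(y)|\ge v_0$ is within distance $Cv_0^{-1}n^{-1/2}\log n$ of the contour $\{\psi=\psi(x)\}$.*

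These sets locate the paths, but not the position along them at a given time.

## Concluding remarks

On a surface, the potentials of a regression field admit much narrower bands than the field itself. Their optimal width has an explicit local scale, and a critical value that is known up to a bounded term. Gumbel calibration fails for the studentized error, while multiplier calibration remains valid.

We have not identified the bounded term. Nor have we proved that $T_n-m(1/h)$ converges in law, although the results of Ding, Roy and Zeitouni (2017) suggest a randomly shifted Gumbel limit. Corollary 4.2 does not cover an estimated covariance shape. The results are asymptotic, and the powers of $\log n$ in $b$ and in Assumption 2.4 were chosen to simplify the proofs rather than for numerical use.

## Supplementary material

### S.1 Results used from the literature

Let $\mathbb L_N=\{0,\dots,N-1\}^2$. Call a centered Gaussian field $F$ on $\mathbb L_N$ *$\kappa$-logarithmic* if

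$$\left|\operatorname{Cov}(F_u,F_v)-\log\frac N{|u-v|\vee1}\right|\le\kappa\qquad\text{for all }u,v.$$

Such fields satisfy conditions (A.0) and (A.1) of Ding, Roy and Zeitouni (2017). Their Proposition 1.1, Theorem 1.2 and Lemmas 2.1–2.3 (arXiv numbering) give the following, with constants depending only on $\kappa$.

- **(D1)** $\max F-m(N)$ is tight as $N\to\infty$, uniformly over such fields.
- **(D2)** $\mathbb P\{\max F>m(N)+z\}\le Cze^{-2z}$ for $z\ge1$. For fixed $z\ge1$ and large $N$, this probability is at least $cze^{-2z}$.
- **(D3)** $\mathbb P\{\max_AF\ge m(N)-z\}\le C(|A|/N^2)^{1/2}e^{2z}$ for $A\subset\mathbb L_N$ and $z\ge0$.
- **(D4)** For $N$ a power of two, the modified branching random walk $S$ is a stationary centered Gaussian field on $(\mathbb Z/N\mathbb Z)^2$, and $\max S-m(N)$ is tight. Its covariance is $\log\{N/(|u-v|_N\vee1)\}+O(1)$, where $|\cdot|_N$ is the torus distance.

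We also use three results on maxima of absolute values of centered variables with unit variances.

- **(G1)** Consider the normalized sum of $n$ independent copies of a vector in $\mathbb R^q$. Suppose its coordinates have sub-Gaussian norms at most $B_n$ and fourth moments at most $B_n^2$. The maximum is within Kolmogorov distance $C\{B_n^2\log^5(qn)/n\}^{1/4}$ of its Gaussian analogue (Chernozhukov, Chetverikov, Kato and Koike, 2022, Theorem 2.1).
- **(G2)** If two Gaussian correlation matrices of size $q$ differ entrywise by at most $\epsilon$, the maxima are within Kolmogorov distance $C\epsilon^{1/3}\{1\vee\log(q/\epsilon)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).
- **(G3)** The supremum $M$ of the absolute value of a bounded separable Gaussian process satisfies $\sup_t\mathbb P(|M-t|\le\epsilon)\le4\epsilon(\mathbb EM+1)$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1).

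### S.2 Proofs for Section 3

**Proof of Lemma 3.1.** The Green function is smooth off the diagonal. In isothermal coordinates, $G(x,y)+(2\pi)^{-1}\log|x-y|$ is smooth. Hence the derivatives of $G$ of order $j\ge1$ are $O(\rho^{-j})$, and $\nabla_yG=-\nabla_y\rho/(2\pi\rho)+O(1)$ near the diagonal. For $\rho\ge2h$, differentiation under the integral gives (3.1), and the mean value theorem gives (3.2).

For $\rho<2h$, write $k_x(y)=\nabla_y\int K_h(x,z)G(z,y)\,\mathrm dz$ in isothermal coordinates. The function $K_h$ is supported where $|z-x|\lesssim h$, and its derivatives of order $j$ are $O(h^{-2-j})$. The logarithmic part of $G$ acts by convolution, so all further derivatives can be moved onto $K_h$. Since $\int_{|z-y|\lesssim h}|z-y|^{-1}\mathrm dz\lesssim h$, this gives (3.1).

By Fubini's theorem,

$$\int\langle k_x,V\rangle=\int K(u)\,\varphi\{\exp_x(hu)\}\,\mathrm du.$$

For noninteger $\beta$, the Schauder estimate for $\Delta\varphi=\operatorname{div}V$ gives $\|\varphi\|_{C^{\beta+1}}\lesssim\|V\|_{C^\beta}$. Taylor's formula and the moment conditions then give the bias bound. For integer $\beta$, mollify at scale $h$ to write $V=V_1+V_2$, with $\|V_1\|_{C^{\beta+1/2}}\lesssim h^{-1/2}$ and $\|V_2\|_{C^{\beta-1/2}}\lesssim h^{1/2}$. Apply the noninteger case to each part. ∎

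**Proof of Lemma 3.2.** Put $r=\rho(x,x')\vee h$. At every $y$, one of $\rho(x,y)+h$ and $\rho(x',y)+h$ is at least $r/2$. By (3.1), the integrand of $\Gamma$ is therefore at most $Cr^{-1}\{\rho(x,y)^{-1}+\rho(x',y)^{-1}\}$. The region $\rho(x,y)\le4r$ thus contributes $O(1)$. So does the region $\rho(x,y)\ge r_0\vee4r$.

In the remaining annulus write $t=\rho(x,y)$. By (3.1) and (3.2), both $k_x(y)$ and $k_{x'}(y)$ equal $-\nabla t/(2\pi t)+O(1+rt^{-2})$. The error terms contribute $O(1)$. In geodesic polar coordinates, the Lipschitz continuity of $\Sigma/p$ shows that the main term is

$$\int_{4r}^{r_0}\frac1{4\pi^2t^2}\left\{\frac{\pi\operatorname{tr}\Sigma(x)}{p(x)}+O(t)\right\}t\,\mathrm dt=s(x)^2\log\frac1r+O(1).$$

As $s$ is Lipschitz and $r\log(1/r)$ is bounded, (3.3) follows.

For the derivative bound, assume by symmetry that $|a|\ge1$. By (3.1) and Hölder's inequality, the quantity in question is at most

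$$C\,\big\|h\{\rho(x,\cdot)+h\}^{-2}\big\|_{L^{3/2}}\,\big\|\{\rho(x',\cdot)+h\}^{-1}\big\|_{L^3}\lesssim h^{1/3}h^{-1/3}=1.\qquad∎$$

**Proof of Proposition 3.1.** Each cell has expected count of order $nb^2=\ell^6$. Chernoff's bound and the Lipschitz continuity of $p$ give, with probability tending to one,

$$n\omega_ip(X_i)=1+O(\ell^{-5/2})\quad\text{for all }i,\qquad\text{and all cell counts are of order }\ell^6.\tag{S.1}$$

We condition on the cell labels of the observations and assume that the counts satisfy these Chernoff bounds. Since $b\le h$, the function $\rho(x,\cdot)+h$ varies by a bounded factor on each cell. Sums of its powers with weights $\omega_i$ are thus comparable to the corresponding integrals.

We have $\max_i|Y_i|=O_{\mathbb P}(\sqrt\ell)$. By (3.1), all processes in the proposition have Lipschitz constants $O_{\mathbb P}(n^2)$. It therefore suffices to take union bounds over a net $\mathcal N$ of mesh $n^{-5}$, for which $\log|\mathcal N|\lesssim\ell$.

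*The signal.* Put $f_x=\langle k_x,V\rangle$ and $\beta'=\beta\wedge1$. The oscillation of $f_x$ on the cell containing $y$ is at most a constant times

$$o_x(y)=b^{\beta'}\{\rho(x,y)+h\}^{-1}+b\{\rho(x,y)+h\}^{-2}.$$

This function satisfies

$$\int o_x\lesssim b^{\beta'}+b\ell,\qquad\int o_x^2\lesssim b^{2\beta'}\ell+b^2h^{-2}\lesssim\ell^{-4}.\tag{S.2}$$

Given the labels, the $X_i$ are independent. The mean of $\sum_i\omega_if_x(X_i)$ is $\sum_D\int_Df_x\,p/\bar p_D$, where $\bar p_D$ is the average of $p$ on the cell $D$. The function $p/\bar p_D-1$ is $O(b)$ and integrates to zero over $D$. This mean therefore differs from $\int f_x$ by $O(b\int o_x)=o(n^{-1/2})$. By Hoeffding's inequality and (S.2), the deviation from the mean is uniformly $O_{\mathbb P}(n^{-1/2}\ell^{-3/2})$. Finally, Lemma 3.1 gives $\sqrt n\,|\int f_x-\varphi(x)|\le C\delta_n$.

*The noise.* Given the design, $\sqrt n\sum_i\omega_i\langle k_x(X_i),\eta_i\rangle-U(x)$ is sub-Gaussian. By (S.1), its variance proxy is $O(\ell^{-5}\cdot\ell)$. It is therefore uniformly $O_{\mathbb P}(\ell^{-3/2})$, which proves the first assertion.

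*The covariance.* Let $u(x)\in\mathbb R^n$ be the vector of summands of $U(x)$, including the factor $n^{-1/2}$. Unconditionally, $u(x)\cdot u(x')$ is an average of $n$ independent variables with mean $\Gamma(x,x')$. By (3.1), their $j$th absolute moments are at most $j!\,C^jh^{2-2j}$ for $j\ge2$. Bernstein's inequality gives, uniformly,

$$u(x)\cdot u(x')-\Gamma(x,x')=O_{\mathbb P}\big\{\sqrt{\ell/(nh^2)}\big\}=O_{\mathbb P}(\ell^{-9/2}).$$

In particular, $|u(x)|^2=O_{\mathbb P}(\ell)$ uniformly. The vector $v(x)-u(x)$ is a sum of three vectors:

- The change of weights has norm $O(\ell^{-5/2})|u(x)|$, by (S.1).
- The signal, centered within cells, has squared norm $O(\ell^{-4})$, by (S.2).
- The cell means of the noise scores are uniformly $O_{\mathbb P}(\ell^{-5/2})\{\rho(x,X_i)+h\}^{-1}$, by the sub-Gaussian bound. Their contribution has squared norm $O_{\mathbb P}(\ell^{-4})$.

Hence $|v(x)-u(x)|=O_{\mathbb P}(\ell^{-2})$ uniformly. The Cauchy–Schwarz inequality completes the proof. ∎

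### S.3 Proof of Theorem 4.1

Cover $\mathcal M$ by finitely many coordinate squares $[0,1]^2$, and put $N=\lceil1/h\rceil$. In one such square define

$$f_v(t)=\frac{Z\{(v+t)/N\}}{s(v/N)},\qquad v\in\mathbb L_N,\quad t\in[0,1]^2.$$

Let $D_1f=\partial_1f(t_1,0)$, $D_2f=\partial_2f(0,t_2)$ and $D_3f=\partial_1\partial_2f(t)$. By the fundamental theorem of calculus, $\sup|f|\le|f(0)|+\sum_j\int|D_jf|\,\mathrm dt$. Therefore

$$M:=\max_v\sup_t|f_v(t)|\le\frac13\sum_{j=1}^3\int_{[0,1]^2}\ \max_{\pm,\pm}\ \max_v\{\pm f_v(0)\pm3D_jf_v\}\,\mathrm dt.$$

By Lemma 3.2, each field $v\mapsto\pm f_v(0)\pm3D_jf_v$ is $\kappa$-logarithmic, with one $\kappa$ for all $j$, $t$ and signs. By (D2) and Jensen's inequality,

$$\mathbb Ee^{\gamma\{M-m(N)\}}\le C_\gamma,\qquad0<\gamma<2.$$

In the other direction, $M\ge\max_vf_v(0)$, to which (D1) and the lower bound in (D2) apply.

The variable $T_h^Z$ equals the largest $M$ over the squares, up to a factor $1+O(1/L)$. For fixed $z$, this factor moves the threshold $m(1/h)+z$ by a bounded amount. Tightness and (4.1) follow, and so does $\mathbb ET_h^Z\lesssim L$. Applying (G3) to the unit-variance field $Z/(\sqrt L\,s_h)$, with $\epsilon=\varepsilon/\sqrt L$, gives (4.2). ∎

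### S.4 Proof of Theorem 4.2

Assumption 2.4 implies $L\asymp\ell$. By Proposition 3.1, $\widehat s/s_h=1+O_{\mathbb P}(\ell^{-5/2})$ uniformly. The correlation functions of $\widehat\Gamma$ and $\Gamma$ also differ uniformly by $O_{\mathbb P}(\ell^{-5/2})$.

The standardized fields defining $T_n$, $T_n^*$ and $T_h^Z$ have Lipschitz constants $O_{\mathbb P}(n^4)$. For the first two this follows from (3.1). For the third, Lemma 3.2 and the Sobolev embedding give $\mathbb E\|Z\|_{C^1}\lesssim h^{-3}$. Restriction to $\mathcal N$ thus changes each supremum by $o_{\mathbb P}(1)$.

Apply (G1) to $U/(\sqrt L\,s_h)$ on $\mathcal N$. By (3.1) we may take $B_n=C/h$, and $\ell^5/(nh^2)\to0$. With (4.2), this shows that $\max_{\mathcal N}|U|/s_h$ is within Kolmogorov distance $o(1)$ of $T_h^Z$. In particular it is $O_{\mathbb P}(\ell)$, so Proposition 3.1 gives

$$\Big|T_n-\max_{\mathcal N}|U|/s_h\Big|\le C\delta_n+o_{\mathbb P}(1).$$

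Theorem 4.1 and $s_h/s=1+O(1/L)$ now prove part 1. By (4.2) we also obtain

$$\sup_t|\mathbb P(T_n\le t)-\mathbb P(T_h^Z\le t)|\le C\delta_n+o(1).\tag{S.3}$$

Given the data, the multiplier field is Gaussian with covariance $\widehat\Gamma$. The bound in (G2) is $O_{\mathbb P}(\ell^{-5/6}\ell^{2/3})=o_{\mathbb P}(1)$. Thus, for each small $\epsilon>0$, the value $\widehat c_{1-\alpha}$ lies between the $(1-\alpha\mp\epsilon)$-quantiles of $T_h^Z$ with probability tending to one. The law of $T_h^Z$ is continuous, so (S.3) gives part 2. These quantiles are $m(1/h)+O(1)$, which gives part 3.

Suppose that part 4 fails. By tightness, $T_n-m(1/h)$ converges in law along a subsequence. The limit is nondegenerate by (4.2) and (S.3). By convergence of types it is a Gumbel law, so its upper tail is asymptotic to $c'e^{-\gamma_0z}$ for some $c',\gamma_0>0$. The lower bound in (4.1) forces $\gamma_0<2$, and the upper bound forces $\gamma_0\ge2$. This is a contradiction. ∎

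### S.5 Proof of Theorem 4.3

The first lemma shows that every dense subset of the lattice is likely to contain a near-maximum. The subsampling comparison in its proof follows Bramson and Zeitouni (2012).

**Lemma S.1.** *For $\kappa,\delta>0$ there is $t\ge0$ with the following property. If $N$ is a large power of two, $F$ is $\kappa$-logarithmic and $|A|\ge\delta N^2$, then*

$$\mathbb P\{\max_AF\ge m(N)-t\}\ge1-\delta.$$

**Proof.** First consider the field $S$ of (D4). The map

$$(x_u)\mapsto\mathbb P(S_u\le x_u\text{ for all }u)$$

is log-concave (Prékopa, 1973) and invariant under translations of the torus. It therefore does not decrease when all $x_u$ are replaced by their average. Take $x_u=m(N)-t$ on $A$ and $x_u=m(N)+z$ elsewhere, where $z\ge0$. This gives

$$\mathbb P\{\max_AS\le m(N)-t\}\le\mathbb P\{\max S>m(N)+z\}+\mathbb P\{\max S\le m(N)+z-\delta t\}.$$

By tightness, the right side is at most $\delta/2$ if first $z$ and then $t$ is large.

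For general $F$, fix a power of two $q$ and put $N'=N/q$. Some coset $v_0+q\mathbb L_{N'}$ contains at least $\delta N'^2$ points of $A$. Let $\widetilde F_u=F_{v_0+qu}$, and take $S$ on $\mathbb L_{N'}$. Torus distance is at most Euclidean distance, so for a constant $C$ independent of $q$,

$$\operatorname{Cov}(\widetilde F_u,\widetilde F_v)\le\operatorname{Cov}(S_u,S_v)+C\quad(u\ne v),\qquad|\operatorname{Var}\widetilde F_u-\operatorname{Var}S_u-\log q|\le C.$$

Choose $q$ with $\log q\ge2C$, and put $a_u=(\operatorname{Var}\widetilde F_u-\operatorname{Var}S_u)^{1/2}$. Let $\nu$ be an independent standard normal variable. The field $S_u+a_u\nu$ has the same variances as $\widetilde F$ and covariances at least as large. By Slepian's inequality, its maximum over any subset is stochastically smaller than that of $\widetilde F$. The $a_u$ and $m(N)-m(N')$ are bounded, so the claim follows after increasing $t$. ∎

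The second lemma supplies least favorable directions that are localized in space and scale. Put $B=2\Sigma/\operatorname{tr}\Sigma$.

**Lemma S.2.** *Let $p,\Sigma,\varepsilon$ be as in Theorem 4.3. There are a coordinate square $I=[0,1]^2$ with $\operatorname{Vol}(\mathcal M\setminus I)\le\varepsilon/2$, disjoint index sets $\Lambda_j$ for $j\ge0$ with $|\Lambda_j|\lesssim4^j$, and smooth fields $V_\lambda=B\nabla u_\lambda$ with the following properties. Write $\varphi_\lambda=\varphi_{V_\lambda}/s$.*

*(a) Every finite Gram matrix $\big(\int\langle V_\lambda,\Sigma^{-1}V_\mu\rangle\,p\big)_{\lambda,\mu}$ is at most the identity.*

*(b) For each $j$,*

$$\Big\|\sum_{\Lambda_j}\theta_\lambda V_\lambda\Big\|_{C^\beta}\lesssim2^{j(\beta+1)}\max|\theta_\lambda|,\qquad\sup_{\mathcal M}\sum_{\Lambda_j}|V_\lambda|^2\lesssim4^j,\qquad\sup_I\sum_{\Lambda_j}|\varphi_\lambda|\lesssim1.$$

*(c) Uniformly in $J\ge0$ and $x,x'\in I$,*

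$$\sum_{j\le J}\sum_{\Lambda_j}\varphi_\lambda(x)\varphi_\lambda(x')=\log\frac1{|x-x'|\vee2^{-J}}+O(1).$$

**Proof.** The complement of the cut locus of a point has full area and is diffeomorphic to $\mathbb R^2$. A large square in this chart, rescaled, gives $I$. Write $\mathrm d\operatorname{Vol}=\Theta\,\mathrm dx$. Take $\chi\in C_c^\infty(\mathbb R^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,3]^2$. Define

$$Q=1-\operatorname{div}(pB\Sigma^{-1}B\nabla\,\cdot\,),\qquad\mathcal Bf=B\nabla Q^{-1/2}(\chi\Theta^{-1/2}f),\qquad\mathcal Sf=\varphi_{\mathcal Bf}/s.$$

For smooth $f$ and $u=Q^{-1/2}(\chi\Theta^{-1/2}f)$, integration by parts gives

$$\int\langle\mathcal Bf,\Sigma^{-1}\mathcal Bf\rangle\,p=\langle(Q-1)u,u\rangle_{L^2(\mathcal M)}\le\|f\|_{L^2(\mathbb R^2)}^2.\tag{S.4}$$

The operator $Q$ is elliptic, self-adjoint and positive. By Seeley (1967), $Q^{-1/2}$ is a classical pseudodifferential operator of order $-1$, with principal symbol $\{p\langle\zeta,B\Sigma^{-1}B\zeta\rangle\}^{-1/2}$. Hence $\mathcal B$ has order $0$, and $\mathcal S=s^{-1}\Delta^{-1}\operatorname{div}\mathcal B$ has order $-1$. For $x\in I$,

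$$\mathcal Sf(x)=\frac1{4\pi^2}\int e^{ix\cdot\zeta}\tau(x,\zeta)\widehat f(\zeta)\,\mathrm d\zeta,\qquad\tau(x,\zeta)=\frac{\langle\zeta,\Sigma\zeta\rangle_x^{1/2}}{s\sqrt{p\Theta}\,|\zeta|_x^2}+O(|\zeta|^{-2})\quad(|\zeta|\ge1).$$

The subscript $x$ refers to the metric on the cotangent space, whose area element is $\mathrm d\zeta/\Theta$. Polar integration and (1.3) give

$$\frac1{4\pi^2}\int_{|\zeta|\le T}|\tau(x,\zeta)|^2\,\mathrm d\zeta=\log T+O(1),\qquad T\ge1.\tag{S.5}$$

Let $W_\lambda(x)=2^jW^{(e)}\{2^j(x-x_\lambda)\}$, for $j\in\mathbb Z$, $x_\lambda\in2^{-j}\mathbb Z^2$ and $e=1,2,3$, be the real Meyer orthonormal basis of $L^2(\mathbb R^2)$ (Meyer, 1992). The Fourier transforms of the $W^{(e)}$ are smooth and supported in an annulus $c_0\le|\zeta|\le C_0$. Let $\Lambda_j$ contain the indices of level $j$ with $x_\lambda\in[-1,2]^2$, and set $V_\lambda=\mathcal BW_\lambda$. Then (S.4) gives (a).

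In the symbol representations, substitute $2^j\zeta$ for $\zeta$ and integrate by parts. For $j\ge0$ this yields

$$|\partial^a\mathcal SW_\lambda(x)|\lesssim\frac{2^{j|a|}}{(1+2^j|x-x_\lambda|)^3}\quad(x\in I),\qquad|\partial^aV_\lambda(x)|\lesssim\frac{2^{j(1+|a|)}}{\{1+2^j\rho(x,x_\lambda)\}^3}\quad(\lambda\in\Lambda_j).\tag{S.6}$$

The second bound holds on all of $\mathcal M$. Indeed, away from $\operatorname{supp}\chi$ the kernel of $\mathcal B$ is smooth, and all moments of $W_\lambda$ vanish. Summing (S.6) and interpolating between integer orders gives (b).

Fix $x\in I$. The sum of $|\mathcal SW_\lambda(x)|^2$ over all indices of levels $0,\dots,J$ is the squared norm of the functional $f\mapsto\mathcal Sf(x)$ on their closed span. Every function in this span has spectrum in $\{|\zeta|\le C_02^J\}$. The span also contains every $L^2$ function with spectrum in $\{C_0\le|\zeta|\le c_02^J\}$. By (S.5), the sum is $J\log2+O(1)$. By (S.6), the indices with $x_\lambda\notin[-1,2]^2$ contribute $O(1)$. This proves (c) for $x=x'$.

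For $x\ne x'$, let $C_j(x,x')$ be the contribution of level $j$ to (c). By (S.6),

$$|C_j(x,x')-C_j(x,x)|\lesssim2^j|x-x'|,\qquad|C_j(x,x')|\lesssim(1+2^j|x-x'|)^{-3}.$$

Use the first bound and the diagonal case for the levels with $2^j|x-x'|\le1$. Use the second bound for the others. Both error series are geometric, which proves (c). ∎

**Proof of Theorem 4.3.**

*Step 1: the prior.* Put $n'=n(1+1/\ell)$ and

$$V=\frac1{\sqrt{n'}}\sum_{j\le J}\sum_{\Lambda_j}\theta_\lambda V_\lambda,$$

where the $\theta_\lambda$ are independent and uniform on $[-2^{J-j},2^{J-j}]$ at level $j$. By Lemma S.2(b), $\|V\|_{C^\beta}\le C_1n^{-1/2}2^{J(\beta+1)}$. Let $J$ be the largest integer for which this bound is at most $R$, and let $\Pi_n$ be the law of $V$. Then

$$N:=2^J\asymp n^{1/(2\beta+2)},\qquad m:=m(N)=c_n+O(1).$$

If $\Sigma$ is isotropic, then $B$ is the identity and $V$ is a gradient.

*Step 2: reduction to a sequence model.* Given the design, the stacked vectors $\Sigma(X_i)^{-1/2}Y_i$ equal $\mathbf D\theta$ plus standard Gaussian noise, where

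$$\mathbf D^\top\mathbf D=\frac1{n'}\sum_{i=1}^nH_i,\qquad H_i=\big(\langle V_\lambda,\Sigma^{-1}V_\mu\rangle(X_i)\big)_{\lambda,\mu}.$$

The $H_i$ are independent positive semidefinite matrices of size $O(N^2)$. By Lemma S.2, $\mathbb EH_i\preceq\mathrm{Id}$ and $\|H_i\|\le\operatorname{tr}H_i\lesssim N^2$. Hence $\mathbb EH_i^2\preceq CN^2\,\mathrm{Id}$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$\mathbb P(\|\mathbf D\|>1)\le CN^2\exp\{-cn/(N^2\ell^2)\}\to0,$$

because $\beta>0$. We discard this event.

Let $y=\theta+g$, where $g$ is standard Gaussian and independent of $\theta$ and the design. With a further independent standard Gaussian vector $\widetilde g$, the vector

$$\mathbf Dy+(\mathrm{Id}-\mathbf D\mathbf D^\top)^{1/2}\widetilde g$$

has the conditional law of the stacked responses. This is the usual comparison of linear normal experiments (Hansen and Torgersen, 1974). We may therefore take the band to be measurable with respect to the $\sigma$-field $\mathcal F$ generated by $y$, the design, $\widetilde g$ and any randomization.

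*Step 3: coupling.* Consider a coordinate of level $j$, and put $a=2^{J-j}$. Given $g_\lambda=z$, the variable $y_\lambda$ is uniform on $[z-a,z+a]$. Two such laws differ in total variation by at most $|z-z'|/(2a)$. Averaging over independent standard normal $z,z'$ shows that the law of $(y_\lambda,g_\lambda)$ is within $1/a$ of the product of its marginals.

Maximal coupling, conditionally on $y_\lambda$, now gives a standard normal $g_\lambda'$ that is independent of $y_\lambda$ and satisfies $\mathbb P(g_\lambda\ne g_\lambda')\le1/a$. By the Cauchy–Schwarz inequality,

$$\mathbb E|g_\lambda-g_\lambda'|\le2\cdot2^{-(J-j)/2}.\tag{S.7}$$

Carry out these couplings independently. Then $g'$ is independent of $\mathcal F$, and the triples $(\theta_\lambda,g_\lambda,g_\lambda')$ are mutually independent. On $I$ define

$$F_j=\sum_{\Lambda_j}g_\lambda\varphi_\lambda,\qquad F_j'=\sum_{\Lambda_j}g_\lambda'\varphi_\lambda,\qquad F=\sum_{j\le J}F_j,\qquad F'=\sum_{j\le J}F_j'.$$

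For $\sigma\in[0,1)^2$, let $I_\sigma=N^{-1}(\mathbb L_N+\sigma)\subset I$. By Lemma S.2(b) and (c), the restrictions of $F'$ and of each $F'-F_j'$ to $I_\sigma$ are $\kappa$-logarithmic. The constant $\kappa$ does not depend on $n$, $j$ or $\sigma$.

*Step 4: the coupling error at near-maxima.* We claim that, for all $t\ge0$, $r\ge1$ and $\sigma$,

$$\mathbb P\big\{\exists x\in I_\sigma:\ |F'(x)|\ge m-t,\ |F(x)-F'(x)|>r\big\}\le Ce^{2t}r^{-1/4}.\tag{S.8}$$

Put $r_j=(1-2^{-1/4})2^{-(J-j)/4}r$, so that $\sum_jr_j\le r$. For integers $z\ge1$ define

$$A_{j,z}=\{x\in I_\sigma:\ |F_j(x)-F_j'(x)|>r_j,\ z-1\le|F_j'(x)|<z\}.$$

By (S.7), Lemma S.2(b) and Markov's inequality, the first condition has probability $O(r^{-1}2^{-(J-j)/4})$ at each point. The Gaussian variable $F_j'(x)$ has bounded variance. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E|A_{j,z}|/N^2\lesssim r^{-1/2}2^{-(J-j)/8}e^{-cz^2}.$$

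A point as in (S.8) lies in some $A_{j,z}$, and there $|F'-F_j'|\ge m-t-z$. The set $A_{j,z}$ depends only on level $j$, so it is independent of $F'-F_j'$. Apply (D3) conditionally to $\pm(F'-F_j')$, and then use Jensen's inequality. The probability in (S.8) is at most

$$C\sum_{j\le J}\sum_{z\ge1}r^{-1/4}\,2^{-(J-j)/16}\,e^{-cz^2/2}\,e^{2(t+z)}\le C'e^{2t}r^{-1/4}.$$

*Step 5: conclusion.* Put $\delta_0=\varepsilon/\{8(1\vee\max_I\Theta)\}$ and $\delta=\varepsilon\delta_0/8$. Take $t$ from Lemma S.1 for this $\delta$. Then choose $r$ so that the bound in (S.8) is at most $\delta$.

On $I$ we have $\sqrt{n'}\,\varphi_V/s=\sum_\lambda y_\lambda\varphi_\lambda-F$. Coverage therefore implies $a_-\le F\le a_+$ on $I$, where the functions $a_\pm$ are $\mathcal F$-measurable and $a_+-a_-=2\sqrt{n'}\,w/s$.

Since $\sqrt{n'/n}\,c_n=m+O(1)$, we can choose the constant $C$ in (4.4) so that $w(x)<n^{-1/2}s(x)(c_n-C)$ implies $a_+(x)-a_-(x)<2(m-t-r)$. Every such $x\in I$ lies in one of the sets

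$$A_+=\{a_+<m-t-r\},\qquad A_-=\{a_->-(m-t-r)\}.$$

On the event in (4.4), these points occupy an area greater than $\varepsilon/2$ in $I$. One of $A_\pm$ then has Lebesgue measure at least $2\delta_0$. Let $E_\pm$ be the event that the band covers and $A_\pm$ has measure at least $2\delta_0$.

Draw $\sigma$ uniformly and independently of everything else. The mean over $\sigma$ of $|A_+\cap I_\sigma|/N^2$ is the Lebesgue measure of $A_+$, and this ratio is at most one. Hence

$$\mathbb P\big(E_+,\ |A_+\cap I_\sigma|\ge\delta_0N^2\big)\ge\delta_0\,\mathbb P(E_+).\tag{S.9}$$

On the event on the left, $F<m-t-r$ throughout $A_+\cap I_\sigma$. So either $F'<m-t$ throughout this set, or the event in (S.8) occurs. The field $F'$ is independent of $\mathcal F$ and $\sigma$, so Lemma S.1 bounds the probability of the first alternative by $\delta$. The second also has probability at most $\delta$.

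Thus (S.9) gives $\mathbb P(E_+)\le2\delta/\delta_0=\varepsilon/4$. The same argument applied to $-F$ and $-F'$ bounds $\mathbb P(E_-)$. The left side of (4.4) is at most $\varepsilon/2+o(1)$, which proves the theorem. ∎

### S.6 Proofs of the corollaries

**Proof of Corollary 4.1.** The upper bound is Theorem 4.2(1) with $h=n^{-1/(2\beta+2)}$. For the lower bound, apply Theorem 4.3 with $\varepsilon<\min\{1-\alpha,\operatorname{Vol}(\mathcal M)\}$ to the band $\widetilde\varphi\pm cs/\sqrt n$. If $c<c_n-C$, its average coverage under $\Pi_n$ is at most $\varepsilon<1-\alpha$. ∎

**Proof of Corollary 4.2.** Put $S=\Sigma/\sqrt{\det\Sigma}$, and give $\mathcal M$ the metric $\langle u,v\rangle'=\langle Su,v\rangle$. Since $\det S=1$, the area form, the density $p$ and the normalization of $\varphi$ are unchanged. The new gradient is $\nabla'\varphi=S^{-1}\nabla\varphi$, which is the regression field of $Y'=S^{-1}Y$. In the new metric, the error covariance operator of $Y'$ is

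$$S^{-1}\Sigma=\sqrt{\det\Sigma}\;\mathrm{Id}.$$

It is isotropic, and the corresponding scale in (1.3) is $s_0$. Apply Theorems 4.2 and 4.3 in this metric, noting that the prior is supported on gradients. Hölder radii change by bounded factors, which affects only the constants. Rotation of the responses gives the statement for $\psi$. ∎

**Proof of Corollary 4.3.** The function $\psi$ is $C^1$ and is constant along every integral curve of $\nabla^\perp\psi$. On the coverage event,

$$\{y:\psi(y)=\psi(x)\}\subset\mathcal T_n(x)\subset\{y:|\psi(y)-\psi(x)|\le4\sup\widehat w\}\qquad\text{for all }x.$$

The first inclusion proves the statement about integral curves. By Theorem 4.2(3), $\sup\widehat w\lesssim n^{-1/2}\log n$ with probability tending to one.

Suppose that $|\nabla\psi(y)|=|V(y)|\ge v_0$. By the Hölder continuity of $V$, the derivative of $\psi$ along the geodesic through $y$ in the direction $\nabla\psi(y)$ is at least $v_0/2$ on a segment of fixed length about $y$. For large $n$, the intermediate value theorem gives a point of $\{\psi=\psi(x)\}$ within distance $8\sup\widehat w/v_0$ of $y$. ∎

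## References

Acosta, J. (2014). Tightness of the recentered maximum of log-correlated Gaussian fields. *Electron. J. Probab.* 19.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1.

Bissantz, N., Dümbgen, L., Holzmann, H. and Munk, A. (2007). Non-parametric confidence bands in deconvolution density estimation. *J. R. Stat. Soc. B* 69.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31.

Bramson, M. and Zeitouni, O. (2012). Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field. *Comm. Pure Appl. Math.* 65.

Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

Chang, X., Jiang, Y. and Hu, Q. (2026). Riemannian simultaneous inference for tangent vector field regression. arXiv:2609.21910.

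Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45. arXiv:1503.04588.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Fan, M., Paul, D., Lee, T. C. M. and Matsuo, T. (2018). Modeling tangential vector fields on a sphere. *J. Amer. Statist. Assoc.* 113.

Fried, D. L. (1977). Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements. *J. Opt. Soc. Am.* 67.

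Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

Hudgin, R. H. (1977). Wave-front reconstruction for compensated imaging. *J. Opt. Soc. Am.* 67.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Seeley, R. T. (1967). Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10.

Sheffield, S. (2007). Gaussian free fields for mathematicians. *Probab. Theory Related Fields* 139.

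Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
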